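# A Short Proof of the 1/8 Ratio for Three-Dimensional Bin Packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martello, Pisinger and Vigo proved that, for orthogonal three-dimensional bin packing with fixed item orientations, the continuous lower bound has asymptotic worst-case performance ratio $\frac18$. Their proof rests on a separate theorem about two-dimensional packing. We give a proof that uses no other packing result: round the sides up to powers of two, glue equal boxes in pairs, and put each leftover $a\times b\times c$ box with its corner at the point $(a,b,c)$. The argument works in every dimension. A variant lowers the additive constant in the original estimate from 5 to 3.

## 1 Introduction

An instance of the *Three-Dimensional Bin Packing Problem* (3D-BPP) consists of a bin size $W\times H\times D$ and $n\ge 1$ box-shaped *items* of sizes $w_j\times h_j\times d_j$. All sizes are positive integers, with $w_j\le W$, $h_j\le H$ and $d_j\le D$. The task is to place the items, by translations and with disjoint interiors, in as few bins as possible.

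No solution can use fewer bins than the total item volume requires. Martello, Pisinger and Vigo [6, Theorem 1] showed that eight times as many bins, plus a constant, always suffice, and that the factor eight is best possible. This estimate is still used in approximation algorithms (see Kar, Khan and Rau [4]). We mention three earlier routes to it.

- *Reduction to two dimensions.* The proof in [6] groups the items by depth and packs each group into slices with an algorithm of Martello and Vigo [7], whose area guarantee is quoted. Well-filled and poorly filled slices are then assembled and counted separately.

- *Harmonic packing.* Theorem 3 of Sharma [10], taken with parameter 4, implies the estimate with additive constant 64. It depends on a single-bin packing lemma extracted from Caprara [1].

- *On-line packing.* Lassak [5] gives an on-line method for packing boxes whose sides are powers of $\frac12$ into a container with integer sides. According to the abstract of that paper, in three dimensions it succeeds when the container's volume exceeds that of the boxes by at least 6. After rounding, this leads to the same estimate as (2) below.

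The estimate is therefore not new, and neither are two of the three steps of our proof. Rounding sides to a geometric scale is classical (see Moon and Moser [9], and Coppersmith and Raghavan [3]), and [6] applies it to the depths. Merging equal pieces is also familiar. For squares, Mini, Miyazawa, Silva and Wakabayashi [8, Section 5] merge four equal items at a time and put the remainder into reserved cells. Our contribution is to observe that, for boxes of arbitrary proportions, a single formula reserves a cell for every possible leftover. The proof then needs no sorting, no lower-dimensional algorithm and no estimate of unused space.

Section 2 contains the complete proof of the theorem. Section 3, which that proof does not use, improves the additive constant.

Throughout, $Z$ is the minimum number of bins, $V=\sum_j w_jh_jd_j$ is the total item volume, and $B=WHD$.

## 2 The continuous lower bound

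Comparing volumes shows that $Z$ is at least the *continuous lower bound*

$$L_0=\left\lceil \frac VB\right\rceil. \tag{1}$$

Its *asymptotic worst-case performance ratio*, the quantity determined in [6], is

$$\lim_{N\to\infty}\ \inf\left\{\frac{L_0(I)}{Z(I)} : I \text{ is an instance with } Z(I)\ge N\right\}.$$

**Theorem 1** (Martello, Pisinger and Vigo [6]) *For 3D-BPP, the bound $L_0$ has asymptotic worst-case performance ratio $\frac18$.*

**Proof** Scale the axes so that the bin is the unit cube. The items now have total volume $V/B$. Call a box *dyadic* if its three sides belong to $\{1,\frac12,\frac14,\dots\}$, and call the ordered triple of its sides its *shape*.

1. *Round.* Enclose each item in a smallest dyadic box. Every side grows by a factor less than 2, so the boxes have total volume less than $8V/B$.

2. *Glue.* While two boxes have the same shape, other than $(1,1,1)$, join them end to end along an axis in which their side is at most $\frac12$. Their union is again a dyadic box. Each gluing preserves the total volume and reduces the number of boxes. We therefore end with $u<8V/B$ unit cubes, each of which takes one bin, and some *leftover* boxes of pairwise distinct shapes other than $(1,1,1)$.

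3. *Place.* Put the leftover box of shape $(a,b,c)$ at
$$[a,2a]\times[b,2b]\times[c,2c].$$
The intervals $[1,2],[\frac12,1],[\frac14,\frac12],\dots$ have disjoint interiors, so boxes of distinct shapes do not overlap. Each of these intervals equals $[1,2]$ or lies in $[0,1]$, so each box lies within one of the eight unit cubes that make up $[0,2]^3$. The cube $[1,2]^3$ stays empty, and we use the other seven as bins.

All items are now packed, and hence

$$Z\le u+7<\frac{8V}{B}+7\le 8L_0+7. \tag{2}$$

Thus $L_0/Z>\frac18-\frac{7}{8Z}$, and the asymptotic ratio is at least $\frac18$.

For the reverse inequality take, as in [6], cubes just over half as wide as the bin: $n$ items of side $n+1$ and bins of side $2n$. Wherever such an item is placed, its interior contains the center of its bin. So $Z=n$, whereas $L_0=\lceil \frac n8(1+\frac1n)^3\rceil$. It follows that $L_0/Z\to\frac18$ as $n\to\infty$. $\square$

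As noted in [6], an estimate of this kind carries over to items that may be rotated.

**Corollary 1** *If the items may be rotated by any angle, (2) still holds, so the asymptotic ratio of $L_0$ is at least $\frac18$. If only right-angle rotations are allowed, the ratio is exactly $\frac18$.*

**Proof** The packing constructed above remains feasible, and right-angle rotations do not change the cubes of the example. $\square$

Corollary 1 of [6] also asserts that the example remains tight under arbitrary angles. That assertion concerns only the example, and we do not reprove it.

**Corollary 2** *For orthogonal bin packing with fixed orientations in any dimension $k\ge1$, we have $Z<2^kV/B+2^k-1$, and the asymptotic ratio of $L_0$ is $2^{-k}$.*

**Proof** Repeat the proof of Theorem 1 with $k$ coordinates. Rounding multiplies the volume by less than $2^k$, and the leftovers occupy at most $2^k-1$ of the unit cubes of $[0,2]^k$. In the example, $Z=n$ and $L_0=\lceil 2^{-k}n(1+\frac1n)^k\rceil$. $\square$

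## 3 A smaller additive constant

The additive constant in (2) has no effect on Theorem 1, but it is larger than the one in [6], where the proof gives $Z\le 8V/B+5\le 8L_0+5$. We can improve on both by also gluing boxes of different depths. The volume lost in doing so telescopes, as in the analysis of shelf algorithms by Coffman, Garey, Johnson and Tarjan [2]. The final stacking of slices is the one used in [6].

**Theorem 2** *Every instance of 3D-BPP satisfies $Z\le\lceil 8V/B\rceil+3\le 8L_0+3$.*

**Proof** Scale and round as before, and call $(a,b)$ the *face* of a box of shape $(a,b,c)$. Repeat the following step until all boxes have face $(1,1)$.

Choose a face $(a,b)$ of least area among those present. Number the boxes with this face so that their depths are $c_1\ge\dots\ge c_t$, and set $c_i=0$ for $i>t$. Pair them as $(1,2),(3,4),\dots$, leaving the last one alone if $t$ is odd. Double a side of the face that is at most $\frac12$. Each pair, placed side by side, and the single box if there is one, then fits into a dyadic box with the doubled face. These new boxes have depths $c_1,c_3,c_5,\dots$, and they replace the old ones. The total volume grows by

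$$2ab\,(c_1+c_3+\cdots)-ab\,(c_1+c_2+\cdots)=ab\,\bigl(c_1-(c_2-c_3)-(c_4-c_5)-\cdots\bigr)\le ab.$$

The least face area never decreases, so all faces created from this step on have area at least $2ab$. Hence no face is chosen twice. Only finitely many dyadic faces have area at least the initial minimum, so the process stops. The areas of all dyadic faces other than $(1,1)$ add up to

$$\left(1+\tfrac12+\tfrac14+\cdots\right)^2-1=3.$$

We are thus left with slices of shapes $(1,1,c)$ whose total depth is less than $8V/B+3$.

Stack the slices by nonincreasing depth, starting at 0. Each begins at a multiple of its own depth, which is a power of $\frac12$, so none crosses an integer. Cutting the stack at the integers gives at most $\lceil 8V/B\rceil+3$ bins. $\square$

**Proposition 1** *In the bound $Z\le\lceil 8V/B\rceil+3$, the constant 3 cannot be replaced by a number less than 2.*

**Proof** Take a cubic bin of side 24 and three items of sizes $1\times24\times24$, $24\times1\times24$ and $24\times24\times1$. Any two of them would overlap in a common bin. Hence $Z=3$, while $8V/B=1$. $\square$

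## 4 Conclusions

The ratio $\frac18$ follows from two facts about dyadic boxes: two equal ones other than the unit cube glue into a third, and distinct ones fit together in $[0,2]^3$ without crossing an integer plane. The factor 8 comes entirely from rounding. For fixed orientations, the least integer $C$ such that $Z\le\lceil 8V/B\rceil+C$ always holds is 2 or 3. We have not determined which.

## References

[1] A. Caprara. Packing $d$-dimensional bins in $d$ stages. *Mathematics of Operations Research*, 33:203–215, 2008.

[2] E.G. Coffman, Jr., M.R. Garey, D.S. Johnson, and R.E. Tarjan. Performance bounds for level-oriented two-dimensional packing algorithms. *SIAM Journal on Computing*, 9:808–826, 1980.

[3] D. Coppersmith and P. Raghavan. Multidimensional on-line bin packing: algorithms and worst-case analysis. *Operations Research Letters*, 8:17–20, 1989.

[4] D. Kar, A. Khan, and M. Rau. Improved approximation algorithms for three-dimensional bin packing. arXiv:2503.08863, 2025.

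[5] M. Lassak. On-line and $q$-adic packing sequences of segments, cubes and boxes. *Beiträge zur Algebra und Geometrie*, 38:377–384, 1997.

[6] S. Martello, D. Pisinger, and D. Vigo. The three-dimensional bin packing problem. *Operations Research*, 48:256–267, 2000.

[7] S. Martello and D. Vigo. Exact solution of the two-dimensional finite bin packing problem. *Management Science*, 44:388–399, 1998.

[8] M.A. Mini, F.K. Miyazawa, G.M. Silva, and Y. Wakabayashi. Improved upper bounds for dynamic bin packing of general, unit-fraction, and power-fraction squares. arXiv:2609.07913, 2026.

[9] J.W. Moon and L. Moser. Some packing and covering theorems. *Colloquium Mathematicum*, 17:103–110, 1967.

[10] E. Sharma. Harmonic algorithms for packing $d$-dimensional cuboids into bins. arXiv:2011.10963, 2020.
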